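\documentclass[12pt,runningheads]{llncs}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill$\qed$\doendproof}

\newcommand{\rmO}{\mathrm{O}}
\newcommand{\Bz}{\mathrm{Bz}}
\newcommand{\SSS}{\mathrm{SS}}
\newcommand{\hBz}{\widehat{\mathrm{Bz}}}
\newcommand{\hSS}{\widehat{\mathrm{SS}}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}
\title{Conditional Lower Bounds for Power Indices in Weighted Majority Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Conditional Lower Bounds for Power Indices}
\institute{}
\maketitle

\begin{abstract}
We prove two conditional lower bounds for weighted majority games with $n$ players and quota $q$.
Both start from CNF-SAT with $\nu$ variables and $m$ clauses of unrestricted width, rather than from the recently refuted fixed-width Strong Exponential Time Hypothesis.
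First, neither the Banzhaf index nor the Shapley--Shubik index of one player can be computed exactly in $q^{1-\varepsilon}n^{\rmO(1)}$ time, unless CNF-SAT can be solved in $2^{(1-\delta)\nu}m^{\rmO(1)}$ time for some $\delta>0$.
This nearly matches the $\rmO(n+q\log (q))$ algorithm of Kakimura and Terai for the Banzhaf index.
Second, we attach a multiplier to each player and compute modulo a given integer.
The Banzhaf index then still takes nearly $n+q$ modular operations, and the Shapley--Shubik index nearly $nq$.
We show that the exponent of the latter bound is optimal for $q=n^{\gamma}$, for every rational $\gamma\geq 1$, unless CNF-SAT can be solved in $2^{(1-\delta)\nu}m^{\rmO(\log \nu)}$ time.
The second result does not cover games without multipliers.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks how fast voting power can be computed.
In a weighted majority game, each of $n$ players holds an integer weight, and a set of players wins when its total weight reaches a quota $q$.
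The two standard measures of power are the \textit{Banzhaf index} and the \textit{Shapley--Shubik index}.
Both count the losing sets that a given player turns into winning ones.
The first treats these sets equally, and the second weights them by their cardinality.

Kakimura and Terai~\cite{KT} computed the Banzhaf index of all players with $\rmO(n+q\log (q))$ arithmetic operations, and the Shapley--Shubik index with $\rmO(nq\log (q))$ operations.
Their bounds raise two questions.
Is the linear dependence on $q$ necessary?
And is the factor $n$, which pays for recording cardinalities, necessary?

We answer the first question under the hypothesis that CNF-SAT, with $\nu$ variables and $m$ clauses of any width, has no $2^{(1-\delta)\nu}m^{\rmO(1)}$-time algorithm for any $\delta>0$ (Hypothesis~A).
Theorem~\ref{thm:quota} shows that neither index can then be computed exactly in $q^{1-\varepsilon}n^{\rmO(1)}$ time, even for one player.
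Since any polynomial factor in $n$ is allowed, this also holds when operations on $n$-bit numbers have unit cost, as in~\cite{KT}.

We answer the second question for a more general problem.
Give each player $i$ a \textit{multiplier} $c_i$, and count a set $S$ with multiplicity $\prod_{i\in S}c_i$.
This changes each factor $1+yx^{w_i}$ of the generating function to $1+c_iyx^{w_i}$.
To separate the number of operations from the length of the numbers, we ask for the answer modulo a given $b$-bit integer.
Up to factors polynomial in $b$ and $\log(nq)$, the two indices of a player can still be computed in time $n+q$ and $nq$, respectively (Proposition~\ref{prop:upper}).
Theorem~\ref{thm:ss} shows that the second bound is optimal: for each rational $\gamma\geq 1$, games with $q\leq n^{\gamma}$ admit no $n^{1+\gamma-\varepsilon}b^{\rmO(1)}$-time algorithm.
Here we assume the stronger Hypothesis~B, in which $m^{\rmO(1)}$ is replaced by $m^{\rmO(\log\nu)}$.
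Thus, with multipliers and under Hypothesis~B, the Shapley--Shubik index is harder than the Banzhaf index by a factor of essentially $n$.
Under the same hypothesis, we also obtain a quadratic lower bound for the expected Shapley--Shubik index when the weights are independent random variables (Corollary~\ref{cor:random}).
We do not prove that the factor $n$ is necessary for ordinary games.

Both reductions encode a formula as a sparse trigonometric polynomial whose minimum reveals satisfiability.
They then read a high moment of this polynomial from power indices.
For the Shapley--Shubik index the polynomial has two variables, one dual to the weight of a set and the other dual to its cardinality.

\subsection{Related work}\label{sec:relatedwork}

Both indices are \#P-hard to compute~\cite{DP94,PK90}.
Uno~\cite{Uno12} computed them for all players with $\rmO(nq)$ and $\rmO(n^2q)$ operations.
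The improvements in~\cite{KT} build on the subset sum algorithm of Jin and Wu~\cite{JW19}.

The closest earlier result is due to Abboud, Bringmann, Hermelin and Shabtay~\cite{ABHS}.
They excluded $T^{1-\varepsilon}2^{o(n)}$ time for subset sum with target $T$ under the fixed-width Strong Exponential Time Hypothesis (SETH).
The bound passes to both indices by adding a player of weight one.
However, their reduction starts from sparse formulas of fixed width, and fixed-width SETH was refuted in 2026; see the accounts in~\cite{Kundu,MIT}.
Both accounts list Hypothesis~A, which is stated in~\cite{Cygan}, as still open.
Theorem~\ref{thm:quota} proves the bound $q^{1-\varepsilon}n^{\rmO(1)}$ from this weaker hypothesis.
Our reduction uses exact counts, and says nothing about the decision version of subset sum.

We know of no earlier lower bound that accounts for the factor $n$.
Bhati et al.~\cite{Bhati} decide whether some subset has a given cardinality and sum $T$ in randomized time $n+\sqrt{n}\,T$, up to logarithmic factors.
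Under Hypothesis~B, no such saving is possible for the Shapley--Shubik index with multipliers.
The case $\gamma=1$ of our construction uses functions of the linear forms $\eta+w\theta$.
It is thus related to the detection of arithmetic progressions, proposed as a source of hardness by Dudek et al.~\cite{Dudek}.
The hypothesis for progressions of fixed length has also been refuted (see~\cite{Rect}), and we do not use it.

Several ingredients are borrowed.
Encoding formulas by sparse polynomials at roots of unity, with distinct primes for distinct variables, goes back to Plaisted~\cite{Plaisted}.
The width reduction is Schuler's~\cite{Schuler}.
The truncated binomial series in Lemma~\ref{lem:test1} adapts Sherstov's construction of robust polynomials~\cite{Sherstov}.
Forcing all solutions to have one cardinality is standard in hardness proofs for the Shapley--Shubik index~\cite{DP94}.

\section{Preliminaries}\label{sec:pre}

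Time is measured on a word RAM.
We state the results for deterministic algorithms.
By repeating each call, the reductions also work for bounded-error randomized algorithms.
We write $\ee(t)=\exp(2\pi\sqrt{-1}\,t)$ and $\bbZ_M=\bbZ/M\bbZ$.
Logarithms have base~$2$, and $[y^kx^j]f$ denotes a coefficient of $f$.

\subsection{Power Indices}\label{sec:index}

A game consists of players $N=\{1,\dots,n\}$, positive integer weights $w_1,\dots,w_n$, and a positive integer quota $q$.
Put $w(S)=\sum_{i\in S}w_i$.
A \textit{swing} for a player $p$ is a set $S\subseteq N\setminus\{p\}$ with $q-w_p\leq w(S)<q$.
For multipliers $c=(c_1,\dots,c_n)$, define
\[
\hBz_p(c)=\sum_{S}\ \prod_{i\in S}c_i
\qquad\text{and}\qquad
\hSS_p(c)=\sum_{S}|S|!\,(n-1-|S|)!\prod_{i\in S}c_i ,
\]
where $S$ ranges over the swings for $p$.
The ordinary indices are $\Bz_p=\hBz_p(1,\dots,1)/2^n$ and $\SSS_p=\hSS_p(1,\dots,1)/n!$.

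Multipliers in $[0,1]$ have a simple meaning.
Suppose that the players pledge support in a uniformly random order, and that player $i$ independently keeps the pledge with probability $c_i$.
Then $\hSS_p(c)/n!$ is the probability that the pledge of $p$ is the first to reach the quota and that all earlier pledges are kept.

In all our reductions, $p$ has weight one.
Its swings are then the sets of weight exactly $q-1$, and
\begin{equation}\label{eq:ss}
\hSS_p(c)=\sum_{k=0}^{n-1}k!\,(n-1-k)!\;[y^kx^{q-1}]\prod_{i\neq p}(1+c_iyx^{w_i}).
\end{equation}

\subsection{Satisfiability}\label{sec:sat}

Throughout, a CNF formula has $\nu$ variables and at most $m$ clauses, where $\nu,m\geq 2$.
Its \textit{width} is the largest number of literals in a clause.
The following hypotheses put no restriction on the width.

\begin{description}
\item[Hypothesis A.] For no $\delta>0$ can CNF-SAT be solved in $2^{(1-\delta)\nu}m^{\rmO(1)}$ time.
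\item[Hypothesis B.] For no $\delta>0$ can CNF-SAT be solved in $2^{(1-\delta)\nu}m^{\rmO(\log \nu)}$ time.
\end{description}

Hypothesis~B implies Hypothesis~A, and we do not know the converse.
Hypothesis~B holds if, for every $\delta>0$, there is a constant $a$ such that formulas with $\nu^a$ clauses cannot be decided in $\rmO(2^{(1-\delta)\nu})$ time.
We know of no algorithm that contradicts it.
For formulas of length $\lambda$, the new algorithms give time $2^{\rmO(\lambda/\sqrt{\log \lambda})}$~\cite{MIT}, which is no better than exhaustive search once $\lambda\geq\nu\log\nu$.

\begin{lemma}[Schuler~\cite{Schuler}]\label{lem:width}
Given a CNF formula $\varphi$ and an integer $\omega\geq1$, we can list at most $(m+1)^{\nu/\omega}$ formulas of width at most $\omega$, each with at most $m$ clauses, such that $\varphi$ is satisfiable if and only if one of them is.
This takes $(m+1)^{\nu/\omega}(m\nu)^{\rmO(1)}$ time.
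\end{lemma}
\begin{proof}
Remove tautologies and repeated literals.
Take the first clause with more than $\omega$ literals, select its first $\omega$ literals, and branch.
Either replace the clause by the disjunction of the selected literals, or set all of them to false and simplify the formula.
A path takes the second branch at most $\nu/\omega$ times, and it is determined by the list of clauses at which it does so.
\end{proof}

\subsection{Test Functions}\label{sec:test}

Let $G=\bbZ_M\times\bbZ_Q$, and let $A\subseteq G$ satisfy $0\in A=-A$.
Consider a function
\[
V(\eta,\theta)=\sum_{(u,v)\in A}a_{(u,v)}\,\ee\!\left(\frac{u\eta}{M}+\frac{v\theta}{Q}\right)
\qquad ((\eta,\theta)\in G)
\]
with real coefficients satisfying $a_g=a_{-g}$.
Such a function is real-valued.
We call $V$ a \textit{test function} for a formula $\varphi$ if $\min V\leq 1/4$ when $\varphi$ is satisfiable, and $\min V\geq 3/4$ otherwise.
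The elements of $A$ are its \textit{frequencies}.
It has \textit{size} $s$, for an integer $s$, if $|A|\leq s$ and $\sum_g|a_g|\leq s$.
By computing $V$, we mean listing $A$ and approximating each coefficient within $1/(16s)$.

\begin{lemma}\label{lem:moment}
Let $V$ be a test function of size $s$ for $\varphi$.
Put $R=13s^2$ and $L=R(\lceil\log|G|\rceil+1)$.
In time polynomial in $s$ and $\log|G|$, we can find integers $f_g$ $(g\in A)$ with $\sum_g|f_g|\leq 2R$ such that
\begin{equation}\label{eq:moment}
Z=\sum_{\substack{g_1,\dots,g_L\in A\\ g_1+\dots+g_L=0}}f_{g_1}\cdots f_{g_L}
\end{equation}
lies in $[0,(2R)^L]$, and $\varphi$ is satisfiable if and only if $Z>R^L$.
\end{lemma}
\begin{proof}
Replace each coefficient of $8s(V-1/2)$ by an integer at distance at most one, using the same integer for $g$ and $-g$.
The resulting real function $\widetilde V$ differs from $8s(V-1/2)$ by at most $s$.
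Hence $\min\widetilde V\leq -1$ if $\varphi$ is satisfiable, and $\min\widetilde V\geq0$ otherwise.
The absolute values of its coefficients sum to at most $8s(s+1/2)+s\leq R$.

Let $f_g$ be the coefficients of $F=R-\widetilde V$, so that $0\leq F\leq 2R$.
By the orthogonality of characters, $Z$ is the mean of $F^L$ over $G$.
If $\varphi$ is unsatisfiable, then $F\leq R$ and $Z\leq R^L$.
Otherwise, $Z\geq (R+1)^L/|G|\geq R^L\,2^{L/R}/|G|>R^L$.
\end{proof}

\section{A Lower Bound for Ordinary Games}\label{sec:quota}

This section concerns games without multipliers.
Its goal is the following theorem.

\begin{theorem}\label{thm:quota}
Let $0<\varepsilon<1$.
Suppose that the Banzhaf index, or the Shapley--Shubik index, of a given player can be computed exactly in $q^{1-\varepsilon}n^{\rmO(1)}$ time.
Then CNF-SAT can be solved in $2^{(1-\varepsilon/5)\nu}m^{\rmO(1)}$ time, and hence Hypothesis~A fails.
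\end{theorem}

We take $M=1$ and store an assignment in the digits of $\theta$.
Each digit is read with a small error caused by the later digits.
Correcting the digits of a clause one at a time would produce too many frequencies, so we correct them together.

\begin{lemma}\label{lem:test1}
Fix an integer $\ell\geq1$, and put $h=2^{\ell+1}$, $B=256h$, $r=\lceil\nu/\ell\rceil$ and $Q=B^r$.
For a formula of width at most $\omega$, we can compute a test function on $\bbZ_Q$ of size $(m\nu h^{\omega})^{\rmO(1)}$, in time of the same form.
The exponents do not depend on $\ell$ or $\omega$.
\end{lemma}
\begin{proof}
Divide the variables into $r$ blocks of at most $\ell$ variables.
There are $h/2+1\geq 2^\ell$ classes $\{t,-t\}$ in $\bbZ_h$, so we can fix a surjection $\bbZ_h\to\{0,1\}^\ell$ that is constant on each class.
Through this map, every $t\in\bbZ_h^r$ encodes an assignment.

Let $C$ be a clause, and let $I$ be the set of blocks that it meets, so that $|I|\leq\omega$.
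Let $\chi_C(t)$ be $1$ if the encoded assignment violates $C$, and $0$ otherwise.
Since $\chi_C(-t)=\chi_C(t)$, its Fourier expansion
\[
\chi_C(t)=\sum_{a\in\{0,\dots,h-1\}^I}\widehat\chi_C(a)\prod_{i\in I}\ee(a_it_i/h)
\]
has real coefficients, each of absolute value at most one.

For $\theta\in\bbZ_Q$ and $1\leq i\leq r$, put
\[
z_i=\ee(B^{i-1}\theta/Q)\qquad\text{and}\qquad \Delta_i=z_i^h-1 .
\]
Call $\theta$ \textit{readable} if $|\Delta_i|\leq1/8$ for all $i$.
In this case $z_i(1+\Delta_i)^{-1/h}$, defined by the binomial series, is an $h$-th root of unity.
We write it as $\ee(t_i(\theta)/h)$, which defines $t(\theta)\in\bbZ_h^r$.

Every $t\in\{0,\dots,h-1\}^r$ arises in this way.
Indeed, let $\theta_t=256\sum_i t_iB^{r-i}$.
Modulo one, $B^{i-1}\theta_t/Q$ equals $t_i/h+\xi_i$ with
\[
0\leq \xi_i\leq\frac{h-1}{h(B-1)}\leq\frac1B .
\]
Thus, at $\theta=\theta_t$, we have $|\Delta_i|=|\ee(h\xi_i)-1|\leq 2\pi/256<1/32$ and $t(\theta_t)=t$.

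Let $D$ be the least integer with $4^D\geq 8m(2h)^\omega$.
Define
\[
P_C(\theta)=\sum_{a}\widehat\chi_C(a)\sum_{|\lambda|\leq D}\ \prod_{i\in I}\binom{-a_i/h}{\lambda_i}z_i^{a_i}\Delta_i^{\lambda_i},
\]
where $\lambda$ ranges over non-negative integer vectors indexed by $I$, and $|\lambda|=\sum_i\lambda_i$.
For readable $\theta$, the same expression without the restriction $|\lambda|\leq D$ equals $\chi_C(t(\theta))$.
Each binomial coefficient has absolute value at most one, because $0\leq a_i/h<1$.
Therefore, for readable $\theta$,
\begin{equation}\label{eq:approx}
|P_C(\theta)-\chi_C(t(\theta))|
\leq h^\omega\sum_{|\lambda|>D}8^{-|\lambda|}
\leq h^\omega4^{-D}\sum_{\lambda}2^{-|\lambda|}
\leq (2h)^\omega4^{-D}\leq\frac1{8m}.
\end{equation}

There are at most $2^{D+\omega}$ vectors with $|\lambda|\leq D$, and each product $\prod_i\Delta_i^{\lambda_i}$ expands into at most $2^D$ signed monomials.
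Hence $\sum_CP_C$ is a sum of at most $s_0=m(2h)^\omega4^D$ characters of $\bbZ_Q$, each with a coefficient in $[-1,1]$.
In particular, $|\sum_CP_C|\leq s_0$ for every $\theta$.

Let $D'$ be the least integer with $4^{D'}\geq\max\{8r,s_0+1\}$, and set
\[
V=\mathrm{Re}\sum_CP_C+\sum_{i=1}^r\left(16|\Delta_i|\right)^{2D'} .
\]
Since $|\Delta_i|^2=2-z_i^h-z_i^{-h}$, the function $V$ has real symmetric coefficients.
The second sum has at most $r(2D'+1)$ frequencies, and the absolute values of its coefficients sum to at most $r\cdot 1024^{D'}$.
Both $4^D$ and $4^{D'}$ are $(m\nu h^\omega)^{\rmO(1)}$.
This gives the bound on the size, and direct expansion gives the bound on the time.

If $t$ encodes a satisfying assignment, then $V(\theta_t)\leq 1/8+r4^{-D'}\leq1/4$ by~\eqref{eq:approx}.
Suppose now that the formula is unsatisfiable.
For readable $\theta$, some clause is violated, and~\eqref{eq:approx} gives $V(\theta)\geq7/8$.
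For any other $\theta$, we have $V(\theta)\geq -s_0+4^{D'}\geq1$.
\end{proof}

We next express the moment~\eqref{eq:moment} through ordinary games.

\begin{lemma}\label{lem:game1}
In the setting of Lemma~\ref{lem:moment} with $M=1$, the number $Z$ can be obtained from the index of one player in each of $\rmO(L^3)$ games with $n\leq 2RL+1$ and $q=\rmO(L^3Q)$.
Either index may be used, and the remaining work takes $L^{\rmO(1)}$ time.
\end{lemma}
\begin{proof}
Represent each frequency by an integer $v\in[0,Q)$.
Form a list of at most $2R$ items, in which the frequency $v$ contributes $|f_v|$ items $(v,\sigma)$.
Here $\sigma=0$ if $f_v>0$, and $\sigma=1$ if $f_v<0$.
Put $Y=LQ$ and $Y'=(L+1)Y$, and give the item $(v,\sigma)$ the weight $Y'+\sigma Y+v$.
Let $\Sigma(T)$ be the number of sequences of $L$ items, with repetition allowed, whose total weight is $T$.

For at most $L$ items, we have $\sum v<Y$ and $\sum(\sigma Y+v)<Y'$.
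Hence the weight of a sequence determines both $\sum\sigma$ and $\sum v$, and
\[
Z=\sum_{a=0}^{L}\ \sum_{a'=0}^{L-1}(-1)^a\,\Sigma(LY'+aY+a'Q).
\]

Fix one of these arguments $T$, and note that $LY'\leq T<(L+1)Y'$.
For $0\leq\mu\leq L$, consider the game with quota $T+1$ that consists of $\mu$ copies of the list and a player $p$ of weight one.
Let $\Sigma_\mu$ be the number of swings for $p$.
Fewer than $L$ items weigh less than $LY'$, and more than $L$ items weigh at least $(L+1)Y'$.
Thus every swing has exactly $L$ members.
If $n\leq L$ or $w(N)\leq T$, then $\Sigma_\mu=0$ and no call is needed.
Otherwise,
\[
\Bz_p=\frac{\Sigma_\mu}{2^n}\qquad\text{and}\qquad \SSS_p=\frac{L!\,(n-1-L)!}{n!}\,\Sigma_\mu ,
\]
so either index determines $\Sigma_\mu$.

In the game with $L$ copies, a swing that meets every copy contains exactly one item of each.
Such swings correspond to the sequences counted by $\Sigma(T)$.
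By inclusion--exclusion, $\Sigma(T)=\sum_{\mu=0}^L(-1)^{L-\mu}\binom L\mu\Sigma_\mu$.
\end{proof}

The reduction has three steps.
It uses constants $\ell$ and $\beta$, which are chosen in the proof below.

\begin{description}
\item[Step 1.] Reduce the width to $\omega=\lceil\beta\nu\rceil$ by Lemma~\ref{lem:width}.
\item[Step 2.] For each resulting formula, compute the integers $f_g$ by Lemmas~\ref{lem:test1} and~\ref{lem:moment}.
\item[Step 3.] Compute $Z$ by Lemma~\ref{lem:game1}, and accept if $Z>R^L$ for some formula.
\end{description}

\begin{proof}[Proof of Theorem~\ref{thm:quota}]
Correctness follows from the four lemmas.
Step~1 produces at most $(m+1)^{1/\beta}$ formulas.
For each of them, Steps~2 and~3 take $\rmO(Q^{1-\varepsilon}(m\nu h^\omega)^{C_0})$ time, where $C_0$ depends only on the assumed algorithm.

Choose $\ell=\lceil18/\varepsilon\rceil$.
Since $Q\leq2^{(\ell+9)(\nu/\ell+1)}$, we have $Q^{1-\varepsilon}=\rmO(2^{(1-\varepsilon/2)\nu})$.
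Then choose a positive rational $\beta\leq\varepsilon/(4C_0(\ell+1))$, so that $h^{C_0\omega}=\rmO(2^{\varepsilon\nu/4})$.
The total time is $2^{(1-\varepsilon/4)\nu}(m\nu)^{\rmO(1)}$, which is within the stated bound.
\end{proof}

\section{A Lower Bound for the Shapley--Shubik Index with Multipliers}\label{sec:ss}

The input now consists of a game, a player $p$, a modulus $\Lambda\geq2$ with $b$ bits, and integer multipliers in $[0,\Lambda)$.

\begin{theorem}\label{thm:ss}
Let $\gamma\geq1$ be rational and let $0<\varepsilon<1$.
Suppose that $\hSS_p(c)\bmod\Lambda$ can be computed in $n^{1+\gamma-\varepsilon}b^{\rmO(1)}$ time for all inputs with $q\leq n^\gamma$.
Then CNF-SAT can be solved in $2^{(1-\delta)\nu}m^{\rmO(\log\nu)}$ time with $\delta=\varepsilon/(2+2\gamma)$, and hence Hypothesis~B fails.
\end{theorem}

Taking $\gamma$ large, we see that Hypothesis~B excludes even the time bound $(n^{1-\varepsilon}q+n^{\rmO(1)})b^{\rmO(1)}$.
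The multipliers in the proof are smaller than $n^2$.
The theorem therefore also applies to exact computation with such multipliers.

\subsection{Reduction}\label{sec:reduction}

The next lemma extracts coefficients of certain polynomials from the index.
We prove it in Section~\ref{sec:coefficient}.

\begin{lemma}\label{lem:game2}
Let $H=\sum_{i=1}^d f_i\,(yx^{w_i})^{j_i}$, where the integers $f_i,j_i,w_i$ satisfy $1\leq j_i\leq J$ and $U<w_i\leq2U$ for some $U\geq2$.
Let $L\geq1$ and $\kappa=Ld+2$, and let $\alpha>\max\{4LJ+4,\kappa\}$ be a prime.
For $1\leq K\leq LJ$ and $0\leq T\leq 2ULJ$, the residue of $[y^Kx^T]H^L$ modulo $\alpha$ can be obtained from $2(L+1)$ values $\hSS_p(c)\bmod\Lambda$, with
\[
n=\kappa\alpha-1,\qquad q\leq T+\alpha,\qquad \Lambda=\alpha^{\kappa+L},\qquad 0\leq c_i<\alpha^2 .
\]
Given the residues $f_i\bmod\alpha$, the remaining work takes $n(Ld\log(\alpha U))^{\rmO(1)}$ time.
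\end{lemma}

Every monomial of $H$ has the form $y^jx^{jw}$, so its $y$-degree must divide its $x$-degree.
We therefore need a test function whose frequencies can be represented by pairs $(j,jw)$, with $j$ not much larger than $M$ and $jw$ not much larger than $Q$.
We obtain one by storing the assignment in residues rather than in digits.

Let $\beta>0$ be a small constant, and assume that $\nu$ is sufficiently large.
Put
\[
\ell=\lceil2\log\nu\rceil,\qquad
r_1=\left\lceil\frac{\nu}{(1+\gamma)(\ell-1)}\right\rceil,\qquad
r_2=\lceil(\gamma-1)r_1\rceil,\qquad
\omega=\left\lfloor\frac{\beta\nu}{\ell+1}\right\rfloor .
\]
By Chebyshev's estimates, the interval $(2^\ell,2^{\ell+1}]$ contains at least $r_1+r_2$ primes.
Let $M$ be the product of $r_1$ of them, let $M'$ be the product of $r_2$ others, and let $Q=MM'$.
With $X=2^{\nu/(1+\gamma)}$, we have
\begin{equation}\label{eq:sizes}
X\leq M\leq X\cdot2^{o(\nu)}\qquad\text{and}\qquad Q\leq X^\gamma\cdot2^{o(\nu)} .
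\end{equation}
A product of at most $\omega$ of these primes is at most $W=2^{(\ell+1)\omega}\leq2^{\beta\nu}$.

For $(u,v)\in\bbZ_M\times\bbZ_Q$, put $P_1=M/\gcd(u,M)$ and $P_2=M'/\gcd(v,M')$.
We call $(u,v)$ \textit{admissible} if $\gcd(u,M)$ divides $v$ and $P_1P_2\leq W$.

\begin{lemma}\label{lem:lift}
Let $J=MW$ and $U=M'W$.
For an admissible $(u,v)$, we can find in $\nu^{\rmO(1)}$ time integers $j$ and $w$ such that
\[
1\leq j\leq J,\qquad U<w\leq2U,\qquad j\equiv u\pmod M,\qquad jw\equiv v\pmod Q .
\]
\end{lemma}
\begin{proof}
Write $u=(M/P_1)u'$, where $u'$ is coprime to $P_1$.
The coprime numbers $M/P_1$ and $M'/P_2$ both divide $v$, so we can write $v=(Q/(P_1P_2))v'$.
Choose $j'\in[1,P_1P_2]$ with $j'\equiv u'\pmod{P_1}$ and $j'\equiv1\pmod{P_2}$.
Then $j'$ is invertible modulo $P_1P_2$.
Hence there is an integer $w'\in(WP_2,\,WP_2+P_1P_2]$ with $j'w'\equiv v'\pmod{P_1P_2}$.
The integers $j=(M/P_1)j'$ and $w=(M'/P_2)w'$ satisfy both congruences.
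Moreover, $j\leq MP_2\leq J$ and $U<w\leq U+M'P_1\leq 2U$.
\end{proof}

\begin{lemma}\label{lem:test2}
For a formula of width at most $\omega$, we can compute a test function on $\bbZ_M\times\bbZ_Q$ all of whose frequencies are admissible.
Its size and the running time are $(m\nu W)^{\rmO(1)}$.
\end{lemma}
\begin{proof}
Assign a block of at most $2(\ell-1)$ variables to each prime $\rho\mid M$, and a block of at most $\ell-1$ variables to each prime $\rho\mid M'$.
All variables fit, since $(2r_1+r_2)(\ell-1)\geq\nu$.
The \textit{state} of $(\eta,\theta)$ at $\rho$ is $(\eta\bmod\rho,\ \theta\bmod\rho)$ if $\rho\mid M$, and $\theta\bmod\rho$ if $\rho\mid M'$.
By the Chinese Remainder Theorem, the states at different primes can be chosen independently.

A state is \textit{invalid} if $\rho\mid M$ and $\eta\equiv0\pmod\rho$, and \textit{valid} otherwise.
Up to negation, there are $\rho(\rho-1)/2\geq2^{2(\ell-1)}$ valid states when $\rho\mid M$, and $(\rho+1)/2\geq2^{\ell-1}$ when $\rho\mid M'$.
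Fix a surjection from the valid states onto the assignments of the block that is invariant under negation.

Let $C$ be a clause that meets the block of $\rho$.
On valid states, let $g_{C,\rho}$ be $1$ if all literals of $C$ in this block are false, and $0$ otherwise.
For $\rho\mid M$, extend it to the invalid states by
\begin{equation}\label{eq:balance}
g_{C,\rho}(0,\theta)=-\sum_{\eta\in\bbZ_\rho\setminus\{0\}}g_{C,\rho}(\eta,\theta).
\end{equation}
Each $g_{C,\rho}$ is invariant under negation, and $|g_{C,\rho}|\leq\rho$.
Define
\[
V=\sum_C\ \prod_{\rho\text{ met by }C}g_{C,\rho}\;+\;(mW+1)\cdot\#\{\rho\mid M:\ \eta\equiv0\ (\mathrm{mod}\ \rho)\}.
\]
If all states are valid, then $V$ is the number of violated clauses.
Otherwise, $V\geq-mW+(mW+1)=1$.
As $V$ is real and invariant under negation, its Fourier coefficients are real and symmetric.
Thus $V$ is a test function.

A frequency $(u,v)$ gives a character that is independent of $\eta\bmod\rho$ exactly when $\rho\mid u$, and independent of $\theta\bmod\rho$ exactly when $\rho\mid v$.
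Consider a frequency that occurs in the term of a clause $C$.
If $\rho\mid M$ is met by $C$, then $\rho\nmid u$, because~\eqref{eq:balance} makes the sum of $g_{C,\rho}$ over $\eta$ vanish for every $\theta$.
If $\rho\mid M$ is not met by $C$, then $\rho$ divides both $u$ and $v$.
If $\rho\mid M'$ is not met by $C$, then $\rho\mid v$.
Hence $\gcd(u,M)$ divides $v$, and $P_1P_2$ is a product of at most $\omega$ primes.
So the frequency is admissible.
The frequencies of the last term of $V$ have $v=0$, $P_2=1$ and $P_1\leq2^{\ell+1}\leq W$, and are admissible as well.

Finally, the term of a clause depends on at most $W^2$ combinations of states and is bounded by $W$ in absolute value.
It therefore has at most $W^2$ coefficients, each bounded by $W$, and we compute them by direct summation.
The last term of $V$ is expanded one prime at a time.
\end{proof}

The reduction proceeds as follows.

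\begin{description}
\item[Step 1.] Reduce the width to $\omega$ by Lemma~\ref{lem:width}.
\item[Step 2.] For each resulting formula, compute the integers $f_g$ by Lemmas~\ref{lem:test2} and~\ref{lem:moment}.
Represent each frequency $g$ by $(j_g,w_g)$ as in Lemma~\ref{lem:lift}, and let $H=\sum_{g\in A}f_g(yx^{w_g})^{j_g}$.
\item[Step 3.] Compute $Z$ from coefficients of $H^L$ by Lemma~\ref{lem:game2}, and accept if $Z>R^L$ for some formula.
\end{description}

\begin{proof}[Proof of Theorem~\ref{thm:ss}]
If $m>2^{\beta\nu}$, exhaustive search takes $m^{\rmO(1)}$ time.
We may therefore assume that $m\leq2^{\beta\nu}$.
Call a quantity \textit{small} if it is $2^{\rmO(\beta\nu)}$ for sufficiently large $\nu$, where the implied constant does not depend on $\beta$.
Then $W$, $R$, $L$ and $d=|A|$ are small, and so is the time of Step~2 for one formula.

By the congruences in Lemma~\ref{lem:lift}, the sum~\eqref{eq:moment} is
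\[
Z=\sum_{M\mid K}\ \sum_{Q\mid T}[y^Kx^T]H^L .
\]
Only pairs with $1\leq K\leq LJ=LWM$ and $T\leq2ULJ=2LW^2Q$ contribute, and their number is small.
Put
\[
\alpha_0=\max\left\{4LJ+4,\ Ld+2,\ 2R,\ \left\lceil(2LW^2Q)^{1/\gamma}\right\rceil\right\}.
\]
By~\eqref{eq:sizes}, $\alpha_0/X$ is small.
Since $\alpha_0\geq LX$ and $\log\alpha_0=\rmO(\nu)$, the interval $(\alpha_0,2\alpha_0]$ contains at least $L$ primes.
We find $L$ of them by sieving.
For each such prime $\alpha$, Lemma~\ref{lem:game2} gives $Z\bmod\alpha$.
The product of these primes exceeds $(2R)^L$, so the residues determine $Z$.

Every game used here has $n\geq2\alpha$, and hence
\[
q\leq 2LW^2Q+\alpha\leq\alpha^\gamma+\alpha\leq n^\gamma .
\]
Thus the assumed algorithm applies.
The number of calls, the ratio $n/X$ and the length $b$ of the modulus are all small.
Since $1+\gamma-\varepsilon>1$, the time for one formula is
\[
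X^{1+\gamma-\varepsilon}\,2^{\rmO(\beta\nu)}=2^{(1-2\delta+\rmO(\beta))\nu}.
\]
This is at most $2^{(1-\delta)\nu}$ for sufficiently small $\beta$.
Step~1 produces at most $(m+1)^{\nu/\omega}=m^{\rmO(\log\nu)}$ formulas, and the theorem follows.
\end{proof}

\subsection{Extracting a Coefficient}\label{sec:coefficient}

It remains to prove Lemma~\ref{lem:game2}.
We first show how a group of players of equal weight can act as a single monomial.

\begin{lemma}\label{lem:gadget}
Let $\alpha$ be an odd prime, let $1\leq j\leq\alpha-2$, and let $f$ be an integer, given modulo $\alpha$.
In $\alpha(\log\alpha)^{\rmO(1)}$ time, we can find integers $c_1,\dots,c_{\alpha-1}\in[0,\alpha^2)$ such that
\[
E_{f,j}(z):=\prod_{i=1}^{\alpha-1}(1+c_iz)\equiv1-z^{\alpha-1}+\alpha fz^j\pmod{\alpha^2}.
\]
\end{lemma}
\begin{proof}
The numbers $\tau_i=i^\alpha$ satisfy $\tau_i\equiv i\pmod\alpha$ and $\tau_i^{\alpha-1}\equiv1\pmod{\alpha^2}$.
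Their pairwise differences are invertible modulo $\alpha^2$.
Hence $\prod_i(z-\tau_i)\equiv z^{\alpha-1}-1$, and so $\prod_i(1+\tau_iz)\equiv1-z^{\alpha-1}\pmod{\alpha^2}$.

Let $a_i\equiv f\cdot(-i)^{-j}\pmod\alpha$ and $c_i\equiv\tau_i(1+\alpha a_i)\pmod{\alpha^2}$.
As formal power series,
\[
\prod_i(1+c_iz)\equiv(1-z^{\alpha-1})\left(1+\alpha\sum_i\frac{a_i\,iz}{1+iz}\right)\pmod{\alpha^2}.
\]
For $k\geq1$, the coefficient of $z^k$ in the inner sum is congruent to $-f\sum_i(-i)^{k-j}$ modulo $\alpha$.
This is $f$ if $\alpha-1$ divides $k-j$, and $0$ otherwise.
The inner sum is therefore congruent to $fz^j/(1-z^{\alpha-1})$ modulo $\alpha$.
\end{proof}

The factorials in~\eqref{eq:ss} will select one cardinality, through their divisibility by $\alpha$.

\begin{proof}[Proof of Lemma~\ref{lem:game2}]
Put $\sigma=\alpha-1-K$, so that $1\leq\sigma\leq\alpha-2$, and let $q=T+\sigma+1$.
Define
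\[
E=\prod_{i=1}^dE_{f_i,j_i}(yx^{w_i})
\qquad\text{and}\qquad
\Gamma=\bigl(E_{1,\sigma}(yx)-E_{0,\sigma}(yx)\bigr)(E-1)^L .
\]
By Lemma~\ref{lem:gadget}, $E-1\equiv\alpha H$ modulo the ideal $(\alpha^2,y^{\alpha-1})$.
Hence $(E-1)^L\equiv\alpha^LH^L$ modulo $(\alpha^{L+1},y^{\alpha-1})$.
On both sides, every monomial of $y$-degree at least $\alpha-1$ has $x$-degree greater than $(\alpha-1)U$.
On the other hand,
\[
q-1=T+\sigma\leq\frac{U(\alpha-4)}2+\frac{U\alpha}2<(\alpha-1)U .
\]
Thus the same congruence holds modulo $(\alpha^{L+1},x^q)$.
The first factor of $\Gamma$ is congruent to $\alpha(yx)^\sigma$ modulo $\alpha^2$.
We conclude that
\begin{equation}\label{eq:gamma}
\Gamma\equiv\alpha^{L+1}(yx)^\sigma H^L\qquad\text{modulo }(\alpha^{L+2},x^q).
\end{equation}

By the binomial theorem, $\Gamma$ is an integer linear combination of the $2(L+1)$ polynomials $E_{a,\sigma}(yx)E^\mu$ with $a\in\{0,1\}$ and $0\leq\mu\leq L$.
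Each of them is a product of at most $(Ld+1)(\alpha-1)\leq n-1$ factors of the form $1+cyx^w$.
Make each factor a player with weight $w$ and multiplier $c$.
Add players with weight one and multiplier zero until there are $n-1$ players, and then add $p$ with weight one.
Use the quota $q$ in all these games.
By~\eqref{eq:ss}, the same linear combination of the values $\hSS_p(c)$ equals
\begin{equation}\label{eq:combination}
\Phi=\sum_{k=0}^{n-1}k!\,(n-1-k)!\;[y^kx^{q-1}]\Gamma .
\end{equation}

Since $n-1=\kappa\alpha-2<\alpha^2$, the exponent of $\alpha$ in $k!\,(n-1-k)!$ is
\[
\left\lfloor\frac k\alpha\right\rfloor+\left\lfloor\frac{\kappa\alpha-2-k}\alpha\right\rfloor=
\begin{cases}
\kappa-2&\text{if }k\equiv-1\pmod\alpha,\\
\kappa-1&\text{otherwise.}
\end{cases}
\]
By~\eqref{eq:gamma}, the terms of~\eqref{eq:combination} with $k\not\equiv-1\pmod\alpha$ vanish modulo $\Lambda=\alpha^{\kappa+L}$.
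So do the terms with $k\geq2\alpha-1$, because then $k-\sigma>LJ$ exceeds the $y$-degree of $H^L$.
Only $k=\alpha-1$ remains, and
\[
\Phi\equiv(\alpha-1)!\,(n-\alpha)!\;\alpha^{L+1}\,[y^Kx^T]H^L\pmod\Lambda .
\]
The factor in front of the coefficient is $\alpha^{\kappa+L-1}$ times an integer coprime to $\alpha$.
We compute this integer modulo $\alpha$ with $\rmO(n)$ multiplications, and then recover $[y^Kx^T]H^L\bmod\alpha$.
\end{proof}

\subsection{Random Weights}\label{sec:random}

Multipliers can be simulated by uncertainty about the weights.
In this subsection, a weight may also be zero.

\begin{corollary}\label{cor:random}
Consider games with $q\leq n$ whose weights are independent random variables.
Suppose that each weight takes at most three values in $\{0,\dots,n\}$, with probabilities given as fractions of $b$-bit integers.
Under Hypothesis~B, for no $\varepsilon>0$ can the expectation of $\SSS_p$ be computed exactly in $n^{2-\varepsilon}b^{\rmO(1)}$ time.
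\end{corollary}
\begin{proof}
We may assume that $\varepsilon<1$, and we modify the reduction for $\gamma=1$.
Replace each player $i\neq p$ by one whose weight is $w_i+1$, $w_i$ or $0$, with probabilities
\[
\frac{c_i}{2\Lambda+1},\qquad\frac{\Lambda-c_i}{2\Lambda+1},\qquad\frac{\Lambda+1}{2\Lambda+1},
\]
respectively.
These weights are at most $2W+1\leq n$.
The probability generating function $g_i$ of the new weight satisfies $g_i-1\equiv c_i(x-1)x^{w_i}\pmod\Lambda$.

Order the players by independent uniform arrival times in $[0,1]$, as in~\cite{Owen}.
Conditioning on the arrival time $t$ of $p$, we obtain, for any quota $q'$,
\begin{align*}
n!\,\mathbb E[\SSS_p]&=n!\int_0^1[x^{q'-1}]\prod_{i\neq p}\bigl(1+t(g_i-1)\bigr)\,dt\\
&\equiv\sum_{k=0}^{n-1}\frac{n!}{k+1}\,[y^kx^{q'-1}]\Bigl((x-1)^k\prod_{i\neq p}(1+c_iyx^{w_i})\Bigr)\pmod\Lambda .
\end{align*}
The exact value has $\rmO(n(b+\log n))$ bits, and its residue is found in nearly linear time.

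The exponent of $\alpha$ in $n!/(k+1)$ is again $\kappa-2$ if $k\equiv-1\pmod\alpha$, and $\kappa-1$ otherwise.
For every $q'\leq q$, the argument following~\eqref{eq:combination} therefore gives $[x^{q'-1}]\psi\bmod\alpha$, where $\psi=(x-1)^{\alpha-1}x^\sigma[y^K]H^L$.
Now
\[
x^\sigma[y^K]H^L\equiv\frac{(1-x)\psi}{1-x^\alpha}\pmod\alpha ,
\]
and $T+\sigma<2\alpha$ because $\gamma=1$.
Hence at most four such coefficients of $\psi$ determine $[y^Kx^T]H^L\bmod\alpha$.
The rest of the proof of Theorem~\ref{thm:ss} is unchanged.
\end{proof}

\subsection{Matching Upper Bounds}\label{sec:upper}

We finally check that the bounds of~\cite{KT} persist, up to lower-order factors, with multipliers and an arbitrary modulus.
The only issue is division by integers that are not invertible modulo $\Lambda$.
We handle it by a standard increase in precision (cf.~\cite{BGPS}).

\begin{proposition}\label{prop:upper}
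For a given player $p$, we can compute $\hBz_p(c)\bmod\Lambda$ in $(n+q)(b\log(2nq))^{\rmO(1)}$ time, and $\hSS_p(c)\bmod\Lambda$ in $nq(b\log(2nq))^{\rmO(1)}$ time.
\end{proposition}
\begin{proof}
Over a commutative ring, polynomials can be multiplied, and power series with constant term one can be inverted, with a nearly linear number of operations~\cite{GG}.

For $\hSS_p(c)$, compute $\prod_{i\neq p}(1+c_iyx^{w_i})\bmod x^q$ along a balanced binary tree.
A product of $t$ factors has at most $(t+1)q$ coefficients, so each level takes nearly $nq$ operations.
The answer is a linear combination of the resulting coefficients.

For $\hBz_p(c)$, we need the first $q$ coefficients of $f=\prod_{i\neq p}(1+c_ix^{w_i})$.
Put $\lambda=\lceil\log q\rceil$ and $\Lambda'=\Lambda^{2\lambda+1}$.
We first compute $g=xf'/f\in\bbZ[[x]]$ modulo $(\Lambda',x^q)$.
The $n_w$ players of weight $w<q$ contribute a power series in $x^w$, which takes nearly $n_w+q/w$ operations.
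The total is nearly $n+q$.

Set $\tilde f_0=1$.
For $i=1,\dots,q-1$, let $\tilde f_i$ be any solution of
\begin{equation}\label{eq:recurrence}
i\tilde f_i\equiv\sum_{j=1}^i([x^j]g)\,\tilde f_{i-j}\pmod{\Lambda'} .
\end{equation}
Suppose that the values with indices below $i\leq q$ have been found, and let $\tilde f=\sum_{j<i}\tilde f_jx^j$.
Then $x(\tilde f/f)'=(x\tilde f'-g\tilde f)/f\equiv0$ modulo $(\Lambda',x^i)$.
Since $\gcd(j,\Lambda')$ divides $\Lambda^\lambda$ for $0<j<q$, it follows that $\tilde f\equiv f$ modulo $(\Lambda^{\lambda+1},x^i)$.
For $i<q$, the right-hand side of~\eqref{eq:recurrence} is thus congruent to $i\,[x^i]f$ modulo $\Lambda^{\lambda+1}$.
It is therefore divisible by $\gcd(i,\Lambda')$, and~\eqref{eq:recurrence} is solvable.
For $i=q$, we obtain $f$ modulo $(\Lambda,x^q)$.
All the sums in~\eqref{eq:recurrence} take nearly $q$ operations by divide-and-conquer convolution, as in~\cite{JW19}.
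\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under Hypothesis~A, the exponent of $q$ in the algorithms of~\cite{KT} cannot be lowered, even at the price of a polynomial factor in $n$.
For the Banzhaf index, this leaves room only for a subpolynomial improvement.
Under Hypothesis~B, the additional factor $n$ for the Shapley--Shubik index is also necessary once the players carry multipliers.

The second result has two further limits.
It measures word-RAM time, so it covers uniform programs that only add, subtract and multiply the multipliers, but not every use of unit-cost arithmetic on $n$-bit numbers.
Moreover, it does not exclude a faster algorithm when all multipliers equal one.
It shows that such an algorithm, under Hypothesis~B, cannot extend to arbitrary multipliers with the same modular running time.

The factor $\log\nu$ in Hypothesis~B appears because each block of variables needs its own prime.
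We leave open whether Theorem~\ref{thm:ss} can be based on Hypothesis~A.

\end{document}
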